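\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{hypothesis}{Hypothesis}
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal{A}}
\newcommand{\PB}{\mathcal{P}_B(\epsilon)}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title[Impulse control with an unknown Robin coefficient]{Polynomial Approximation and Impulse Approximate Controllability for Degenerate Parabolic Equations with an Unknown Robin Coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study a one-dimensional weakly degenerate parabolic equation with a Robin condition at the degenerate endpoint. The Robin coefficient is nonnegative and constant in time, but unknown. We show that one impulse, applied at a time $\tau\in(0,T)$ on any set of positive measure and computed from the initial state alone, reduces the norm of the state at time $T$ by a prescribed factor $\epsilon$ for all values of the coefficient at once. If the coefficient ranges over a compact set of positive capacity, such as an interval, the logarithm of the optimal cost is asymptotic to $\log\frac1\epsilon\,\log\log\frac1\epsilon\,/\log\frac{2T-\tau}{\tau}$ as $\epsilon\to0$. For an arbitrary infinite compact set of coefficients, we determine the order of this logarithm in terms of the Chebyshev numbers of the set. The proofs combine weighted polynomial approximation with an observation inequality for divided differences of eigenfunctions.
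\end{abstract}

\maketitle

\section{Introduction}

An impulse control changes the state of a system at one instant and then lets it evolve freely. Since no later correction is possible, such a control is particularly exposed to errors in the model.

This paper asks whether a degenerate parabolic equation can be controlled by one impulse when its Robin boundary condition is not known, and at what cost. We consider the system
\begin{equation}\label{sys}
\left\{
\begin{aligned}
&\partial_t y-(x^\alpha y_x)_x=0, &&\text{in }(0,1)\times\big((0,T)\setminus\{\tau\}\big),\\
&y(\cdot,\tau)=y(\cdot,\tau^-)+1_\omega f, &&\text{in }(0,1),\\
&b\,y(0,t)-(1-b)(x^\alpha y_x)(0,t)=0, &&\text{in }(0,T),\\
&y(1,t)=0, &&\text{in }(0,T),\\
&y(\cdot,0)=y_0, &&\text{in }(0,1),
\end{aligned}
\right.
\end{equation}
where $y_0\in L^2(0,1)$ and $f\in L^2(\omega)$. Its solution is denoted by $y_b$, and $\|\cdot\|$ is the norm of $L^2(0,1)$. The following assumption is in force throughout.

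\begin{hypothesis}\label{hyp}
\leavevmode
\begin{enumerate}
\item One has $0\le\alpha<1$ and $0<\tau<T$, and $\omega\subset(0,1)$ is a measurable set of positive measure.
\item The parameter $b$ is constant in time, and it is only known to lie in a nonempty compact set $B\subset[0,1]$.
\end{enumerate}
\end{hypothesis}

Every nontrivial condition $\beta_0y-\beta_1x^\alpha y_x=0$ with $\beta_0\beta_1\ge0$ has this form, with $b=\beta_0/(\beta_0+\beta_1)$. The values $b=0$ and $b=1$ give the Neumann and Dirichlet conditions. The ratio $b/(1-b)$ is the heat transfer coefficient. It depends on the surrounding medium and is seldom known precisely.

For a known equation, impulse controllability is usually derived from an observation estimate at one time. For the Dirichlet heat equation, Phung, Wang and Xu \cite{PWX} bounded the cost of reaching the accuracy $\epsilon$ by $C\exp(C\sqrt{\log(1/\epsilon)})$, and they showed that this rate is optimal in the observation estimate. We refer to \cite{Phung} for the logarithmic convexity approach and to \cite{QW} for coupled systems. For degenerate operators, spectral inequalities were established in \cite{BP,BPS}, and impulse control and stabilization were studied in \cite{BP,ZEO}.

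Our starting point is the work of El Baggari and Ouelddris \cite{EO}. They considered \eqref{sys} with $0<\alpha<1$, a known $b<1$ and $\omega=(0,a)$, and bounded the cost by a power of $1/\epsilon$. The constants in their argument do not involve $b$, but the control does. This suggests looking for a control that does not involve $b$ either.

The closest result of this kind that we know is due to Burq and Moyano \cite{BM}. They steer the Dirichlet and the Neumann heat equations to zero with one control distributed in time, which corresponds to $\alpha=0$ and $B=\{0,1\}$. Infinite families of systems driven by a common input are the subject of ensemble control, where the link with polynomial approximation is well known \cite{SH,DS}. See \cite{DL} for parabolic ensembles and \cite{LZ} for the weaker notion of averaged controllability. We are not aware of an earlier controllability result, or cost estimate, for a single control acting on infinitely many Robin conditions.

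We adapt the definitions used in \cite{QW,EO} as follows.

\begin{definition}
System \eqref{sys} is \emph{robustly null approximately impulse controllable} over $B$ if, for every $\epsilon>0$ and $y_0\in L^2(0,1)$, the set
\[
\mathcal R_{B,\epsilon,y_0}:=\big\{f\in L^2(\omega):\ \|y_b(\cdot,T)\|\le\epsilon\|y_0\|\ \text{ for all } b\in B\big\}
\]
is nonempty.
\end{definition}

\begin{definition}
The \emph{robust cost} over $B$ is
\[
\PB:=\sup_{\|y_0\|=1}\ \inf_{f\in\mathcal R_{B,\epsilon,y_0}}\|f\|_{L^2(\omega)}.
\]
\end{definition}

Our first main result is the following.

\begin{theorem}\label{thm1}
Assume Hypothesis \ref{hyp}. Then \eqref{sys} is robustly null approximately impulse controllable over $[0,1]$, and the impulse can be chosen as a linear function of $y_0$ of finite rank. If $B$ has positive logarithmic capacity, in particular if it contains an interval, then
\begin{equation}\label{main}
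\log\PB=\frac{\log\frac1\epsilon\ \log\log\frac1\epsilon}{\log\frac{2T-\tau}{\tau}}+O\Big(\log\frac1\epsilon\Big)\qquad\text{as }\epsilon\to0 .
\end{equation}
\end{theorem}

The leading term depends only on $\tau/T$, and not on $\alpha$, $\omega$ or the size of $B$. An arbitrarily short interval of uncertainty therefore makes the cost exceed every power of $1/\epsilon$. This happens even for $\omega=(0,1)$, where a known coefficient is handled at a cost of at most $1$.

Our second main result, Theorem \ref{thm2}, describes the transition from finite sets to intervals. Let $\mu$ be the least degree of a monic polynomial bounded by $\epsilon$ on $B$. For every infinite compact set $B$, we prove that $\log\PB$ is of order
\[
\sqrt{\log(1/\epsilon)}\;m\log m,\qquad m=\min\big\{\mu,\sqrt{\log(1/\epsilon)}\big\}.
\]
We also obtain the exact leading term when $\mu/\sqrt{\log(1/\epsilon)}$ tends to $0$ or to $\infty$. As a consequence, we characterize the sets $B$ for which a power bound like that of \cite{EO} survives.

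The paper is organized as follows. Section \ref{sec2} deals with well-posedness and reduces the problem to the approximation of one entire function. Section \ref{sec3} proves an observation inequality for divided differences and a general lower bound for the cost. Section \ref{sec4} contains the controllability results, and Section \ref{sec5} gives concluding remarks.

\section{Well-posedness and spectral properties of the system}\label{sec2}

The letters $c$ and $C$ denote positive constants that may change from line to line. Unless otherwise stated, they depend only on $\alpha,\omega,T,\tau$, and not on $B$. We set
\begin{gather*}
L=\log\frac1\epsilon,\qquad \sigma=T-\tau,\qquad \kappa=\frac{\pi^2(2-\alpha)^2\sigma}{4},\\
q=\frac{\tau}{\tau+2\sigma}=\frac{\tau}{2T-\tau},\qquad \gamma=\log\frac1q .
\end{gather*}
Let $\A u=(x^\alpha u_x)_x$, and let $\A_b$ be its realization on the space of absolutely continuous functions $u$ on $[0,1]$ such that
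\[
x^\alpha u_x\in H^1(0,1),\qquad u(1)=0,\qquad b\,u(0)=(1-b)(x^\alpha u_x)(0).
\]
Since $x^{-\alpha}$ is integrable, this is a regular Sturm--Liouville operator. It is self-adjoint, with compact resolvent and simple eigenvalues \cite{Zettl}. The boundary condition gives $u(0)(x^\alpha u_x)(0)\ge0$, so the eigenvalues $\lambda_1(b)<\lambda_2(b)<\cdots$ of $-\A_b$ are positive. System \eqref{sys} has a unique mild solution, and
\[
y_b(\cdot,T)=e^{T\A_b}y_0+e^{\sigma\A_b}1_\omega f .
\]

Let $\psi(\cdot,\lambda)$ solve $-\A\psi=\lambda\psi$ with $\psi(1,\lambda)=0$ and $\psi_x(1,\lambda)=-1$. This function does not depend on $b$, and the eigenfunctions of $\A_b$ are the $\psi(\cdot,\lambda_k(b))$. One has $\psi=\sum_{j\ge0}(-\lambda)^j\psi_j$, where
\[
\psi_0(x)=\int_x^1s^{-\alpha}\dd s,\qquad \psi_{j+1}(x)=\int_x^1s^{-\alpha}\int_s^1\psi_j(r)\dd r\dd s .
\]
Integrating along segments extends each $\psi_j$ holomorphically to the disc $\mathbb D=\{x\in\mathbb C:|x-1|<1\}$. On this disc, $\ell(x):=\int_{[1,x]}|s|^{-\alpha}|\mathrm ds|\le1/(1-\alpha)$. Now $\psi_j$ is an integral over $2j+1$ ordered points of the segment, $j+1$ of which carry the weight $s^{-\alpha}$. Hence
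\begin{equation}\label{psij}
|\psi_j(x)|\le\frac{\ell(x)^{j+1}|1-x|^j}{(j+1)!\,j!},\qquad |\psi(x,\lambda)|\le Ce^{C\sqrt{|\lambda|}}\qquad(x\in\mathbb D,\ \lambda\in\mathbb C).
\end{equation}
For $v\in L^2(0,1)$, we define the entire function
\[
\hat v(\lambda)=\int_0^1v(x)\psi(x,\lambda)\dd x=\sum_{j\ge0}v_j\lambda^j.
\]
Controls are extended by zero outside $\omega$. By \eqref{psij},
\begin{equation}\label{hat}
|v_j|\le\frac{C^{j+1}}{(j!)^2}\|v\|,\qquad |\hat v(\lambda)|\le Ce^{C\sqrt{|\lambda|}}\|v\| .
\end{equation}

\begin{lemma}\label{spec}
The sets $I_k=\lambda_k([0,1])$ are disjoint compact intervals, and $I_k$ lies to the left of $I_{k+1}$. For $\lambda\in I_k$, $\tilde\lambda\in I_j$ and $b\in[0,1]$, one has
\begin{gather}
|\sigma\lambda-\kappa k^2|\le Ck,\qquad \lambda\ge ck^2,\qquad |\lambda-\tilde\lambda|\ge c\,|k^2-j^2|,\label{sp1}\\
\frac1{2\lambda}\le\|\psi(\cdot,\lambda)\|^2\le C,\qquad ck^{-2}\le\lambda_k'(b)\le Ck^2 .\label{sp2}
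\end{gather}
\end{lemma}

\begin{proof}
Write $J_v=x^\alpha v_x$. For $\lambda\ge0$, put $(\psi,-J_\psi)(0,\lambda)=r(\lambda)(\sin\Theta(\lambda),\cos\Theta(\lambda))$, with $r>0$, $\Theta$ smooth and $\Theta(0)\in(0,\pi/2)$. The identity $(\psi\,\partial_\lambda J_\psi-J_\psi\,\partial_\lambda\psi)_x=-\psi^2$ gives $\Theta'=\|\psi\|^2/r^2>0$. The boundary condition then reads
\[
\Theta(\lambda_k(b))=\Big(k-\frac12\Big)\pi+\arctan\frac b{1-b}.
\]
This proves the first assertion, as well as the formula
\begin{equation}\label{der}
\lambda_k'(b)=\frac{r(\lambda)^2}{\big(b^2+(1-b)^2\big)\|\psi(\cdot,\lambda)\|^2},\qquad\lambda=\lambda_k(b).
\end{equation}

Let $\nu=\frac{1-\alpha}{2-\alpha}\in(0,\frac12]$, and let $\mathrm J_{\pm\nu}$ be the Bessel functions, with positive zeros $j_{\pm\nu,k}$. The functions $x^{(1-\alpha)/2}\mathrm J_{\pm\nu}\big(\frac{2\sqrt\lambda}{2-\alpha}x^{1-\alpha/2}\big)$ solve $-\A v=\lambda v$. At $x=0$, they satisfy the Dirichlet condition for the sign $+$ and the Neumann condition for the sign $-$. Thus the endpoints of $I_k$ are $\big(\frac{2-\alpha}2j_{\mp\nu,k}\big)^2$. By McMahon's formula \cite[\S15.53]{Watson},
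\[
j_{\pm\nu,k}=\Big(k\pm\frac\nu2-\frac14\Big)\pi+o(1).
\]
In particular, the positive numbers $j_{-\nu,k+1}-j_{\nu,k}$ tend to $(1-\nu)\pi$, so they are bounded below. This gives \eqref{sp1}.

Finally, let $v$ be a real solution of $-\A v=\lambda v$ with $\lambda\in I_k$, and let $\mathcal E=\lambda v^2+x^{-\alpha}J_v^2$. Then $\mathcal E'=-\alpha x^{-\alpha-1}J_v^2\le0$ and $(x^\alpha\mathcal E)'=\alpha\lambda x^{\alpha-1}v^2\ge0$. Therefore
\[
J_v(x)^2\le\mathcal E(1)\le\mathcal E(x)\qquad(0<x\le1).
\]
For $v=\psi$ we obtain $|J_\psi|\le1$, hence $|\psi|\le C$ and $r\le C$. We also obtain
\[
1\le\int_0^1\mathcal E\dd x=2\lambda\|\psi\|^2-\psi(0)J_\psi(0)\le2\lambda\|\psi\|^2 .
\]
For the solution with $v(1)=1$ and $v_x(1)=0$, we obtain $|v|+|J_v|\le C\sqrt\lambda$. Since $vJ_\psi-\psi J_v\equiv-1$, it follows that $r^2\ge c/\lambda$. Together with \eqref{der}, this proves \eqref{sp2}.
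\end{proof}

Let $\Sigma_B=\{\lambda_k(b):k\ge1,\ b\in B\}$. To the data $y_0$ and $f$ we associate
\[
g(\lambda)=e^{-\tau\lambda}\hat y_0(\lambda),\qquad R(\lambda)=e^{-\sigma\lambda}\big(g(\lambda)+\hat f(\lambda)\big).
\]
By Parseval's identity, $\|y_b(\cdot,T)\|^2=\sum_kR(\lambda_k(b))^2/\|\psi(\cdot,\lambda_k(b))\|^2$. Since $\sum_k1/\lambda_k(b)\le C$, Lemma \ref{spec} yields
\begin{equation}\label{red}
c\sup_{\lambda\in\Sigma_B}|R(\lambda)|\ \le\ \sup_{b\in B}\|y_b(\cdot,T)\|\ \le\ C\sup_{\lambda\in\Sigma_B}\lambda|R(\lambda)| .
\end{equation}
Thus robust control amounts to approximating $-g$ by $\hat f$ on $\Sigma_B$, with the weight $e^{-\sigma\lambda}$.

\section{Observation estimates via divided differences}\label{sec3}

Eigenfunctions that belong to nearby values of $b$ are almost parallel, so we work with their divided differences in $\lambda$. This is a known device for handling condensed eigenvalues; see for instance \cite{BBM}. The use of analyticity to observe from measurable sets follows \cite{AE}.

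\subsection{The divided differences}

Let $G[z_0,\dots,z_n]$ denote the divided difference of $G$ at the real nodes $z=(z_0,\dots,z_n)$, which may be repeated. We use the standard formulas \cite{deBoor}
\begin{equation}\label{HG}
G[z_0,\dots,z_n]=\int_{S_n}G^{(n)}(\theta\cdot z)\dd\theta=\sum_{i=0}^n\frac{G(z_i)}{\prod_{j\ne i}(z_i-z_j)} .
\end{equation}
Here $S_n=\{\theta\in[0,1]^{n+1}:\sum\theta_i=1\}$ carries the measure $\mathrm d\theta_1\cdots\mathrm d\theta_n$, of total mass $1/n!$, and the last expression requires distinct nodes.

Let $\rho\ge1$ and $z_0,\dots,z_j\in[0,\Lambda]$. From \eqref{psij}, \eqref{HG} and Cauchy's estimate on circles of radius $\rho^2$, we get
\begin{equation}\label{dd}
\sup_{x\in\mathbb D}\big|\psi(x,\cdot)[z_0,\dots,z_j]\big|\le e^{C(\rho+\sqrt\Lambda)}\rho^{-2j}.
\end{equation}

We also need a classical form of the two-constants theorem.

\begin{lemma}\label{two}
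Let $D$ be an open disc and let $X\subset D$ be compact. There is $c_0=c_0(D,X)>0$ such that
\[
\sup_X|u|\le\big(\sup_E|u|\big)^{c_0|E|}
\]
for every holomorphic $u$ with $|u|\le1$ in $D$, and every compact set $E\subset X\cap\mathbb R$ of positive Lebesgue measure $|E|$.
\end{lemma}

\begin{proof}
Let $\mathcal G$ be the Green function of $D$, and let $V=\int_E\mathcal G(\cdot,s)\dd s$. This function is continuous on $\overline D$, harmonic in $D\setminus E$ and zero on $\partial D$. It satisfies $V\le C'$ in $D$ and $V\ge c'|E|$ on $X$, where $c',C'$ depend only on $D$ and $X$. We may assume $u\not\equiv0$ and write $\sup_E|u|=e^{-a}$ with $a\ge0$. The maximum principle in $D\setminus E$ gives $\log|u|+aV/C'\le0$ in $D$, and the claim follows.
\end{proof}

\subsection{The observation inequality}

\begin{lemma}\label{obs}
Let $1\le n\le\rho$, $z_0,\dots,z_{n-1}\in[0,\rho^2]$ and $c_0,\dots,c_{n-1}\in\mathbb R$. Then the function $u(x)=\sum_{j<n}c_j\,\psi(x,\cdot)[z_0,\dots,z_j]$ satisfies
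\[
\sum_{j<n}|c_j|\rho^{-2j}\le e^{C\rho}\|u\|_{L^2(\omega)} .
\]
\end{lemma}

\begin{proof}
Let $S$ denote the left-hand side, and assume $S>0$. Fix $r\in(0,1)$ such that $\omega'=\omega\cap(1-r,1)$ has positive measure. For $0\le i\le n$, let $D_i$ be the closed disc with centre $1$ and radius $r(1-\frac i{2\rho})\ge\frac r2$.

\step{Step 1. Recovering the coefficients.}
Let $\pi_i(\lambda)=\prod_{l<i}(\lambda-z_l)$. We have $\pi_i(-\A)\psi=\pi_i(\lambda)\psi$, $\psi_x(1,\lambda)=-1$ and $\pi_i[z_0,\dots,z_j]=\delta_{ij}$. Hence
\[
c_i=-\big(\pi_i(-\A)u\big)_x(1).
\]
For $v$ holomorphic in $\mathbb D$, Cauchy's estimates give $\sup_{D_{l+1}}|(\A+z_l)v|\le C\rho^2\sup_{D_l}|v|$. Therefore $|c_i|\le C^{i+1}\rho^{2i}\sup_{D_0}|u|$, and so $S\le e^{C\rho}\sup_{D_0}|u|$.

\step{Step 2. Propagation of smallness from $\omega$.}
By \eqref{dd}, we have $|u|\le e^{C\rho}S$ in $\mathbb D$. By Chebyshev's inequality, the compact set
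\[
E=\big\{x\in[1-r,1]:\ |u(x)|^2\le2\|u\|^2_{L^2(\omega)}/|\omega'|\big\}
\]
has measure at least $|\omega'|/2$. Lemma \ref{two} then gives $\delta\in(0,1)$, depending only on $\omega$, such that
\[
\sup_{D_0}|u|\le C\,(e^{C\rho}S)^{1-\delta}\|u\|_{L^2(\omega)}^{\delta}.
\]
Combined with Step 1, this yields $S^\delta\le e^{C\rho}\|u\|^\delta_{L^2(\omega)}$.
\end{proof}

\begin{corollary}\label{interp}
Let $n$, $\rho$ and the nodes be as in Lemma \ref{obs}. For all real $a_0,\dots,a_{n-1}$ there is $f\in L^2(\omega)$, depending linearly on these numbers, such that
\[
\hat f[z_0,\dots,z_j]=a_j\quad(j<n),\qquad \|f\|_{L^2(\omega)}\le e^{C\rho}\max_{j<n}\rho^{2j}|a_j| .
\]
\end{corollary}

\begin{proof}
The functions $u$ of Lemma \ref{obs} form an $n$-dimensional subspace of $L^2(\omega)$. Take for $f$ the element of this subspace that represents the linear form $u\mapsto\sum c_ja_j$.
\end{proof}

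\subsection{A lower bound for the cost}

For distinct nodes $z=(z_0,\dots,z_n)$ and $t>0$, define
\begin{equation}\label{FW}
F_z(t)=t^n\int_{S_n}e^{-t\,\theta\cdot z}\dd\theta,\qquad W_z=\sum_{i=0}^n\frac{e^{\sigma z_i}}{\prod_{j\ne i}|z_i-z_j|}.
\end{equation}
By \eqref{HG}, $(-1)^nF_z(t)$ is the divided difference of $\lambda\mapsto e^{-t\lambda}$ at these nodes.

\begin{lemma}\label{low}
Let $n\ge1$, and let $z_0,\dots,z_n$ be distinct points of $\Sigma_B\cap[0,\Lambda]$. Then
\[
\frac{c}{n+\Lambda}\,F_z(\tau)\le C\epsilon\,W_z+e^{C(n+\sqrt\Lambda)}\,n^{-2n}\,\PB .
\]
\end{lemma}

\begin{proof}
Take $y_0=\delta^{-1/2}1_{(1-\delta,1)}$ with $\delta\le\frac12$. On $(1-\delta,1)$ we have $1-x\le\psi_0\le2\delta$, and \eqref{psij} gives $|\psi_j|\le\psi_0\,(2\delta^2)^j/j!$. Hence
\[
\hat y_0(\lambda)=a\Big(1+\sum_{j\ge1}a_j\lambda^j\Big),\qquad a\ge\tfrac12\delta^{3/2},\qquad |a_j|\le\frac{(2\delta^2)^j}{j!}.
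\]
By Leibniz's rule, $|\partial_\lambda^n(\lambda^je^{-\tau\lambda})|\le\tau^ne^{-\tau\lambda}(\lambda+n/\tau)^j$ for $\lambda\ge0$. Thus, on $[0,\Lambda]$,
\[
(-1)^ng^{(n)}(\lambda)\ge a\,\tau^ne^{-\tau\lambda}\Big(2-e^{2\delta^2(\Lambda+n/\tau)}\Big).
\]
Choose $\delta=c(n+\Lambda)^{-1/2}$, with $c$ so small that the last factor is at least $\frac12$. Then \eqref{HG} gives
\[
|g[z_0,\dots,z_n]|\ge c(n+\Lambda)^{-1}F_z(\tau).
\]

Now let $f\in\mathcal R_{B,\epsilon,y_0}$. By \eqref{red} and \eqref{HG}, we have $|(g+\hat f)[z_0,\dots,z_n]|\le C\epsilon W_z$. By \eqref{dd} with $\rho=n$, we have
\[
|\hat f[z_0,\dots,z_n]|\le e^{C(n+\sqrt\Lambda)}n^{-2n}\|f\|_{L^2(\omega)}.
\]
We conclude by the triangle inequality and by taking the infimum over $f$.
\end{proof}

\section{Robust null approximate impulse controllability}\label{sec4}

The size of $B$ is measured by its Chebyshev numbers
\[
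t_0=1,\qquad t_m=\min_{b_1,\dots,b_m\in[0,1]}\ \max_{b\in B}\ \prod_{i=1}^m|b-b_i| .
\]
Projecting complex zeros onto $[0,1]$ does not increase the product, so $t_m$ is the least uniform norm on $B$ of a monic polynomial of degree $m$. We have $t_{m+m'}\le t_mt_{m'}$ and $t_1\le\frac12$. In particular, $(t_m)$ is nonincreasing and tends to $0$. Moreover, $t_m\ge\operatorname{cap}(B)^m$, where $\operatorname{cap}$ is the logarithmic capacity \cite[\S5.5]{Ransford}.

If $B$ has at least $m$ elements, a \emph{Fekete set} $\{b_1,\dots,b_m\}\subset B$ is one that maximizes $\prod_{i<j}|b_i-b_j|$. By maximality,
\begin{equation}\label{fek}
\prod_{j\ne i}|b_i-b_j|=\max_{b\in B}\prod_{j\ne i}|b-b_j|\ge t_{m-1}\qquad\text{for every }i .
\end{equation}

We define
\[
\mu(s)=\min\{m\ge0:\ t_m\le e^{-s}\},\qquad N(L)=\sum_{k\ge1}\mu(L-\kappa k^2).
\]
The function $\mu$ is nondecreasing. It vanishes for $s\le0$, and it is positive and subadditive for $s>0$. As $s\to\infty$, it increases to the number of elements of $B$, which may be infinite.

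The $k$-th mode is damped by about $e^{-\kappa k^2}$ after the impulse. One may therefore think of $\mu(L-\kappa k^2)$ as the number of values of $b$ for which this mode must be cancelled.

\begin{theorem}\label{thm2}
Assume Hypothesis \ref{hyp}, and let $L=\log(1/\epsilon)$.
\begin{enumerate}
\item[(i)] If $\mu(L)/\sqrt L\to\infty$ as $\epsilon\to0$, then $\log\PB\sim\gamma^{-1}L\log L$.
\item[(ii)] There are $\eta,\epsilon_0,C>0$, independent of $B$, such that, if $\epsilon\le\epsilon_0$ and $\mu(L)\le\eta\sqrt L$, then
\[
\big|\log\PB-2N(L)\log\mu(L)\big|\le CN(L)\Big(1+\Big(\frac{\mu(L)}{\sqrt L}\Big)^{1/2}\log\mu(L)\Big).
\]
In particular, if $B$ is infinite and $\mu(L)/\sqrt L\to0$, then
\[
\log\PB\sim2N(L)\log\mu(L).
\]
\item[(iii)] If $B$ is infinite and $m=\min\{\mu(L),\sqrt L\}$, then for all sufficiently small $\epsilon$,
\[
c\sqrt L\;m\log m\le\log\PB\le C\sqrt L\;m\log m .
\]
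\end{enumerate}
\end{theorem}

In the proofs below, $L$ is assumed to be large.

\subsection{One impulse for all Robin coefficients}

Let $Q_j(\xi)=\sum_{i\le j}\binom ji(-\xi)^i/i!$ be the Laguerre polynomials. By \cite[(7.21.3)]{Szego} and the three-term recurrence \cite[(5.1.10)]{Szego},
\begin{equation}\label{lagb}
e^{-\xi/2}|Q_j(\xi)|\le1,\qquad \xi e^{-\xi/2}|Q_j(\xi)|\le4j+2\qquad(\xi\ge0).
\end{equation}
For $\operatorname{Re}t>0$, the generating function \cite[(5.1.9)]{Szego} can be written as
\begin{equation}\label{gen}
e^{-t\lambda}=\sum_{j\ge0}e_j(t)\,Q_j(2\sigma\lambda),\qquad e_j(t)=(1-w)w^j,\qquad w=\frac t{t+2\sigma}.
\end{equation}
At $t=\tau$ we have $w=q$. This is the origin of the constant in \eqref{main}.

\begin{proposition}\label{up}
For small $\epsilon$, there is a finite-rank operator $\mathcal F_\epsilon:L^2(0,1)\to L^2(\omega)$ such that $\mathcal F_\epsilon y_0\in\mathcal R_{[0,1],\epsilon,y_0}$ for every $y_0$, and
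\[
\log\|\mathcal F_\epsilon\|\le\gamma^{-1}L\log L+CL .
\]
\end{proposition}

\begin{proof}
The construction is linear in $y_0$, so we may assume $\|y_0\|=1$. Write $\hat y_0=\sum v_i\lambda^i$.

\step{Step 1. Approximation by a polynomial.}
Differentiate \eqref{gen} $i$ times at $t=\tau$, multiply by $(-1)^iv_i$ and sum over $i$. This gives
\[
g(\lambda)=\sum_{j\ge0}g_jQ_j(2\sigma\lambda),\qquad g_j=\sum_{i\ge0}(-1)^iv_i\,e_j^{(i)}(\tau).
\]
To justify the exchange of sums, we use \eqref{hat} and Cauchy's estimate on the circle $|t-\tau|=r:=\tau/(2\sqrt{1+j})$, which give
\[
\sum_{i\ge0}|v_i\,e_j^{(i)}(\tau)|\le Ce^{C/r}(q+Cr)^j\le Cq^je^{C\sqrt j}.
\]
Let $P(\lambda)=\sum_{j<n}g_jQ_j(2\sigma\lambda)=\sum_{i<n}p_i\lambda^i$. By \eqref{lagb} and the formula for $Q_j$,
\[
\sup_{\lambda\ge0}\lambda e^{-\sigma\lambda}|g(\lambda)-P(\lambda)|\le q^ne^{C\sqrt n},\qquad |p_i|\le\frac{C^n}{i!}.
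\]

\step{Step 2. Realization by an impulse.}
Apply Corollary \ref{interp} with $2n$ nodes, all equal to $0$, and with $\rho=2n$. We obtain $f$ such that $\hat f+P$ vanishes to order $2n$ at $0$, and
\[
\|f\|_{L^2(\omega)}\le C^n\max_{i<n}\frac{n^{2i}}{i!}\le C^nn^n .
\]
By \eqref{hat} and the inequality $\lambda^{j+1}e^{-\sigma\lambda}\le(j+1)!\,\sigma^{-j-1}$,
\begin{equation}\label{tail}
\sup_{\lambda\ge0}\lambda e^{-\sigma\lambda}|\hat f(\lambda)+P(\lambda)|\le\|f\|_{L^2(\omega)}\sum_{j\ge2n}\frac{C^j}{j!}\le\frac{C^n}{n^{2n}}\|f\|_{L^2(\omega)} .
\end{equation}

\step{Step 3. Choice of the degree.}
By \eqref{red} and the two previous steps,
\[
\sup_{b\in[0,1]}\|y_b(\cdot,T)\|\le q^ne^{C\sqrt n}+(C/n)^n .
\]
This is at most $\epsilon$ when $n=\lceil L/\gamma+C'\sqrt L\rceil$ and $C'$ is large enough. For this $n$, we have $\log(C^nn^n)\le\gamma^{-1}L\log L+CL$.
\end{proof}

\begin{remark}
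The same construction reaches general targets. Let $b\mapsto y_0^b$ and $b\mapsto y_T^b$ be continuous maps from $[0,1]$ to $L^2(0,1)$. Then, for every $\epsilon>0$, one impulse steers each $y_0^b$ to within $\epsilon$ of $y_T^b$.

Indeed, by Dini's theorem, the eigenfunction expansions of $y_0^b$ and $y_T^b$ converge uniformly in $b$. So we may assume that $r_b=y_T^b-e^{T\A_b}y_0^b$ contains only the first $K$ modes. By Lemma \ref{spec}, there is $G\in C_c(0,\infty)$ with $G(\lambda_k(b))=\hat r_b(\lambda_k(b))$ for all $k$ and $b$. As in \eqref{red}, it suffices to make $\lambda(G-e^{-\sigma\lambda}\hat f)$ uniformly small. By uniqueness of the Laplace transform, the functions $\lambda e^{-\sigma\lambda}P(\lambda)$, with $P$ a polynomial, are dense in $C_0(0,\infty)$. For a fixed $P$, Corollary \ref{interp} gives a control with $\|f\|_{L^2(\omega)}\le C_PC^n$, so the error \eqref{tail} tends to $0$ as $n\to\infty$.
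\end{remark}

\subsection{Large sets of coefficients}

\begin{proposition}\label{dense}
There is $C_0>0$ with the following property. Let $B$ be infinite, and set
\[
\Delta=\log\big(1/t_{\lceil C_0\sqrt L\rceil}\big)+C_0\sqrt L\log L .
\]
If $L$ is large and $\Delta\le L/2$, then $\log\PB\ge\gamma^{-1}(L-\Delta)\log L-CL$.
\end{proposition}

\begin{proof}
We first find nodes in $[0,\infty)$ for which the ratio $F/W$ is nearly $q^n$, and then move them into $\Sigma_B$. Let $n$ be large.

\step{Step 1. The extrema of the Laguerre function.}
Let $U(s)=e^{-s^2/2}Q_n(s^2)$ and $\Omega(s)=4n+2-s^2$. Laguerre's equation becomes
\[
U''+s^{-1}U'+\Omega U=0 .
\]
The zeros $\xi_1,\dots,\xi_n$ of $Q_n$ are positive and simple, and $\sum1/\xi_i=-Q_n'(0)=n$. Hence $\xi_i\ge1/n$, and $Q_n(\xi)=\prod(1-\xi/\xi_i)\ge1-n\xi$ on $[0,1/n]$. In particular, $U(s_*)\ge c$ at $s_*=(2n)^{-1/2}$.

Put $s_0=0$. For $1\le i\le n$, let $s_i$ maximize $|U|$ between its $i$-th and $(i+1)$-th positive zeros, the last of these intervals being unbounded. We claim that $\Omega(s_i)>0$. At a critical point with $U\ne0$ and $\Omega<0$, the function $|U|$ has a strict local minimum. If instead $\Omega=0$, then $U''=0$ and $U'''=2sU\ne0$, so there is no extremum. This proves the claim.

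Where $\Omega>0$, the equation gives
\[
\frac{\mathrm d}{\mathrm ds}\Big[s^2\Big(U^2+\frac{(U')^2}\Omega\Big)\Big]=2sU^2+\frac{2s^3(U')^2}{\Omega^2}\ge0 .
\]
Comparing the values at $s_*$ and $s_i$, and using $U(0)=1$, we find
\begin{equation}\label{alt}
s_i^2<4n+2,\qquad (-1)^iU(s_i)\ge c/n\qquad(0\le i\le n).
\end{equation}
Finally, $V=\sqrt s\,U$ solves $V''+(\Omega+\frac1{4s^2})V=0$, and this coefficient is at most $7n$ for $s\ge n^{-1/2}$. By Sturm's comparison theorem, the positive zeros of $U$ are at least $\pi/\sqrt{7n}$ apart. Hence an interval of length $1$ contains at most $C\sqrt n$ of the points $s_i$.

\step{Step 2. The ratio $F/W$ at these extrema.}
Let $\zeta_i=s_i^2/(2\sigma)$, and define
\[
\mathcal M(G)=(-1)^nG[\zeta_0,\dots,\zeta_n]/W_\zeta.
\]
By \eqref{HG}, $\mathcal M(G)$ is a convex combination of the numbers $(-1)^ie^{-\sigma\zeta_i}G(\zeta_i)$. Put $d_j=\mathcal M(Q_j(2\sigma\,\cdot))$. Then $d_j=0$ for $j<n$, $|d_j|\le1$ by \eqref{lagb}, and $d_n\ge c/n$ by \eqref{alt}. Applying $\mathcal M$ to \eqref{gen} gives
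\[
\frac{F_\zeta(t)}{W_\zeta}=(1-w)\,w^n\,\Phi(w),\qquad \Phi(w)=\sum_{j\ge0}d_{n+j}w^j .
\]
We have $|\Phi|\le C$ in the disc $|w|<\frac{1+q}2$, and $\Phi(0)\ge c/n$. Apply Lemma \ref{two} to $\Phi/C$ in this disc, with $X=[0,\frac{1+3q}4]$ and $E=[q,q+n^{-1/2}]$. It provides $w\in E$ such that $|\Phi(w)|\ge e^{-C\sqrt n\log n}$. The corresponding time $t$ lies in $[\tau,\tau+Cn^{-1/2}]$. Since $t^{-n}F_\zeta(t)$ is nonincreasing by \eqref{FW}, we conclude that
\begin{equation}\label{ratio}
F_\zeta(\tau)\ge(\tau/t)^nF_\zeta(t)\ge q^ne^{-C\sqrt n\log n}\,W_\zeta .
\end{equation}

\step{Step 3. Moving the nodes into $\Sigma_B$.}
Let $k_i=1+\lfloor\sqrt{\sigma\zeta_i/\kappa}\rfloor$, and let $m_k$ be the number of indices $i$ with $k_i=k$. By Step 1, $k_i\le C\sqrt n$ and $m_k\le C\sqrt n$. Replace these $m_k$ nodes by the points $\lambda_k(b)$, where $b$ runs through a Fekete set of $B$ with $m_k$ elements. The new nodes $z_0,\dots,z_n$ are distinct points of $\Sigma_B\cap[0,Cn]$. By \eqref{sp1}, $|z_i-\zeta_i|\le Ck_i\le C\sqrt n$. Therefore
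\[
F_z(\tau)\ge e^{-C\sqrt n}F_\zeta(\tau),\qquad e^{\sigma z_i}\le e^{C\sqrt n}e^{\sigma\zeta_i}.
\]

Fix $i$. If $k_j\ne k_i$, then \eqref{sp1} gives
\[
\frac{|\zeta_i-\zeta_j|}{|z_i-z_j|}\le1+\frac{C(k_i+k_j)}{|k_i^2-k_j^2|}=1+\frac C{|k_i-k_j|}.
\]
The product of these ratios over $j$ is at most $e^{C\sqrt n\log n}$. For the other indices $j\ne i$, which satisfy $k_j=k_i=k$, we use \eqref{sp2} and \eqref{fek}. The product of the corresponding ratios is at most $(Cn^2)^{m_k}/t_{m_k-1}$. Combining these bounds with \eqref{ratio}, we obtain
\begin{equation}\label{ratio2}
F_z(\tau)\ge q^n\,e^{-C\sqrt n\log n}\;t_{\lceil C\sqrt n\rceil}\,W_z .
\end{equation}

\step{Step 4. Choice of the degree.}
Take $n=\lfloor(L-\Delta)/\gamma\rfloor$, so that $cL\le n\le L/\gamma$ and $q^n\ge\epsilon e^\Delta$. Apply Lemma \ref{low} with $\Lambda=Cn$. If $C_0$ is large enough, \eqref{ratio2} shows that the term $C\epsilon W_z$ is at most half of the left-hand side. Moreover, $F_z(\tau)\ge\tau^ne^{-Cn}/n!$ by \eqref{FW}. Hence $\PB\ge e^{-Cn}n^n$, which gives the claim.
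\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1} and of Theorem \ref{thm2}(i)]
Controllability and the upper bounds follow from Proposition \ref{up}. If $\operatorname{cap}(B)>0$, the inequality $t_m\ge\operatorname{cap}(B)^m$ gives $\Delta=O(\sqrt L\log L)$. Proposition \ref{dense} then yields \eqref{main}.

Now assume $\mu(L)/\sqrt L\to\infty$, and fix an integer $j\ge1$. For large $L$, subadditivity gives $\mu(L/j)\ge\mu(L)/j>\lceil C_0\sqrt L\rceil$. This means that $t_{\lceil C_0\sqrt L\rceil}>e^{-L/j}$. Thus $\Delta=o(L)$, and Proposition \ref{dense} applies again.
\end{proof}

\subsection{Small sets of coefficients}

\begin{proof}[Proof of Theorem \ref{thm2}(ii) and (iii)]
We use Chebyshev nodes in each $I_k$ for the upper bound and Fekete nodes for the lower bound. The constant $\eta\in(0,1]$ will be decreased finitely many times.

\step{Step 1. Properties of $N$.}
Since $\mu(L/2)\ge\mu(L)/2$, we have
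\begin{equation}\label{N1}
c\sqrt L\,\mu(L)\le N(L)\le C\sqrt L\,\mu(L).
\end{equation}
Let $1\le h\le L$ and $j=\lceil\sqrt{h/\kappa}\rceil$. Then $\kappa(k+j)^2\ge\kappa k^2+h$, so $N(L+h)\le N(L)+j\mu(2L)$. Together with \eqref{N1}, this gives
\begin{equation}\label{N2}
N(L)\le N(L+h)\le\big(1+C\sqrt{h/L}\big)N(L).
\end{equation}

\step{Step 2. Construction of the impulse.}
Assume $\mu(L)\le\eta\sqrt L$ and $\|y_0\|=1$. Put $M=\mu(2L)\le2\mu(L)$ and $h=C_1M\sqrt L$. The constant $C_1\ge1$ will be fixed in Step 3, and $\eta$ is then taken so small that $h\le L$. Until $C_1$ is fixed, no other constant depends on it.

Let $m_k=\mu(L+h-\kappa k^2)$. Then $m_k\le M$, and $m_k=0$ for $k>K:=\lfloor\sqrt{2L/\kappa}\rfloor$. In $I_k$, place the $m_k$ nodes $\lambda_k(b_1),\dots,\lambda_k(b_{m_k})$, where $b_1,\dots,b_{m_k}$ realize $t_{m_k}$. List all these nodes as $z_0,\dots,z_{n-1}$, so that $n=N(L+h)\le MK$. Choose $\rho=CM\sqrt L$ with $\rho\ge n$ and $\rho^2\ge1+\max z_i$. Set $\Pi=\prod_{i<n}(1+z_i)$.

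By \eqref{hat}, $g$ decays exponentially in the sector $|\arg(\zeta+1)|\le\pi/4$. A point $x\ge0$ is at distance $(1+x)/\sqrt2$ from the boundary of this sector. Cauchy's formula on the boundary therefore gives
\begin{equation}\label{gdd}
|g[x_0,\dots,x_j]|\le\frac{C\,2^{j/2}}{\prod_{i\le j}(1+x_i)}\qquad\text{for all }x_0,\dots,x_j\ge0 .
\end{equation}
Let $f$ be given by Corollary \ref{interp} with $a_j=-g[z_0,\dots,z_j]$. Then $g+\hat f$ vanishes at the nodes, with multiplicity. Since $\rho^2\ge1+z_i$ for all $i$, we get
\begin{equation}\label{fn}
\|f\|_{L^2(\omega)}\le e^{C\rho}\rho^{2n}/\Pi .
\end{equation}
By \eqref{sp1}, with $c\le1$, we have $\Pi\ge L^n\prod_{k\le K}(ck^2/K^2)^M\ge L^ne^{-CM\sqrt L}$. Hence
\begin{equation}\label{upS}
\log\|f\|_{L^2(\omega)}\le2N(L+h)\log M+CM\sqrt L .
\end{equation}

\step{Step 3. The final state.}
Let $\lambda=\lambda_k(b)$, with $b\in B$ and $k\ge1$. Newton's formula gives
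\[
(g+\hat f)(\lambda)=(g+\hat f)[z_0,\dots,z_{n-1},\lambda]\ \prod_{i<n}(\lambda-z_i).
\]
Using \eqref{gdd} for $g$, and \eqref{dd} and \eqref{fn} for $\hat f$, we obtain
\[
|(g+\hat f)(\lambda)|\le e^{C(\rho+k)}\prod_{i<n}\frac{|\lambda-z_i|}{1+z_i}.
\]
We split the last product according to the interval $I_j$ that contains $z_i$.
\begin{itemize}
\item For $j>k$, each factor is at most $1$.
\item For $j<k$, the factors contribute at most $\prod_{j<k}(Ck^2/j^2)^M\le e^{CMk}$.
\item For $j=k$, they contribute at most $C^Mt_{m_k}$, by \eqref{sp1} and \eqref{sp2}.
\end{itemize}
Since $t_{m_k}\le\min\{1,e^{-(L+h-\kappa k^2)}\}$, it follows from \eqref{red} and \eqref{sp1} that
\[
\sup_{b\in B}\|y_b(\cdot,T)\|\le\sup_{k\ge1}\ \exp\Big(C_2M(\sqrt L+k)-\max\{L+h,\kappa k^2\}\Big)
\]
for some $C_2\ge1$. Fix $C_1=C_2(1+2/\sqrt\kappa)$. If $\kappa k^2\le4L$, the exponent is at most $-L$. If $\kappa k^2>4L$, then $M(\sqrt L+k)\le C\eta k^2$. For small $\eta$, the exponent is then at most $-\kappa k^2/2\le-L$.

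Thus $f\in\mathcal R_{B,\epsilon,y_0}$. The upper bound in (ii) follows from \eqref{upS}, \eqref{N1} and \eqref{N2}.

\step{Step 4. A lower bound.}
We show that there is $C_3\ge1$ with the following property. Let $M$ be an integer with $1\le M\le\sqrt L$, and let $h=C_3M\sqrt L$. Let $m_k$ be integers such that
\[
0\le m_k\le\min\{M,\mu(L-h-\kappa k^2)\},\qquad m_1\ge1,\qquad n:=\sum_km_k-1\ge1 .
\]
Then
\begin{equation}\label{lowS}
\log\PB\ge2n\log\frac n{\sqrt L}-CM\sqrt L .
\end{equation}

Here $m_k=0$ for $k>K:=\lfloor\sqrt{L/\kappa}\rfloor$, so $n\le MK\le CL$. In $I_k$, take as nodes the images under $\lambda_k$ of a Fekete set of $B$ with $m_k$ elements. List the nodes as $z_0,\dots,z_n$, with $z_0\in I_1$. They are distinct points of $\Sigma_B\cap[0,CL]$.

For small $c$, the box $0\le\theta_1,\dots,\theta_n\le c/L$ lies in $S_n$, and $\theta\cdot z\le z_0+Cn$ on it. Hence
\begin{equation}\label{Fl}
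F_z(\tau)\ge L^{-n}e^{-CM\sqrt L}.
\end{equation}
Next, let $z_i\in I_k$. Since $m_k-1<\mu(L-h-\kappa k^2)$, the estimates \eqref{sp2} and \eqref{fek} give
\[
\prod_{l\ne i,\ z_l\in I_k}\frac{|z_i-z_l|}L\ge(cL^{-2})^Mt_{m_k-1}\ge e^{-CM\sqrt L}e^{-(L-h-\kappa k^2)} .
\]
For the remaining nodes, \eqref{sp1} gives, with $c\le1$,
\[
\prod_{z_l\notin I_k}\frac{|z_i-z_l|}L\ge\prod_{j\le K,\ j\ne k}\Big(\frac{c\,j\,|j-k|}{K^2}\Big)^M\ge e^{-CMK}.
\]
In the last step we used $\prod_{j\ne k}j\ge(K-1)!$ and $(k-1)!\,(K-k)!\ge2^{-K}(K-1)!$.

Since $\sigma z_i\le\kappa k^2+C\sqrt L$, it follows that $\epsilon W_z\le L^{-n}e^{-h+CM\sqrt L}$. None of these constants depends on $C_3$. By \eqref{Fl}, if $C_3$ is large enough, the term $C\epsilon W_z$ in Lemma \ref{low} is absorbed by the left-hand side. What remains is \eqref{lowS}.

\step{Step 5. Conclusion.}
We may assume $\eta\le1/(4C_3)$.

Suppose first that $\mu(L)\le\eta\sqrt L$. Apply Step 4 with $M=\mu(L)$ and $m_k=\mu(L-h-\kappa k^2)$. Then $h\le L/4$ and $n=N(L-h)-1$. By \eqref{N1} and \eqref{N2},
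\[
n\ge cM\sqrt L,\qquad n\ge\Big(1-C\big(M/\sqrt L\big)^{1/2}\Big)N(L).
\]
Thus \eqref{lowS} gives the lower bound in (ii). Now decrease $\eta$ so that $C\sqrt\eta\le1$, where $C$ is the constant in (ii). If $B$ is infinite, then $\mu(L)\to\infty$, so (ii) and \eqref{N1} imply (iii) in the present case.

Suppose now that $\mu(L)>\eta\sqrt L$. Take $M=\lfloor\eta\sqrt L/2\rfloor$. Let $m_k=M$ if $\kappa k^2\le L/4$, and $m_k=0$ otherwise. This choice is admissible in Step 4, because $h\le L/4$ and $\mu(L/2)\ge\mu(L)/2\ge M$. Since $n\ge cL$, we obtain $\log\PB\ge cL\log L$. Together with Proposition \ref{up}, this proves (iii) in the remaining case.
\end{proof}

\subsection{Consequences}

\begin{corollary}\label{cor}
Assume Hypothesis \ref{hyp}, and let $L=\log(1/\epsilon)$.
\begin{enumerate}
\item[(a)] If $B$ has exactly $m$ elements, then for all sufficiently small $\epsilon$,
\[
\log\PB=\frac{4m\,(\log m+O(1))}{\pi(2-\alpha)}\sqrt{\frac L{T-\tau}},
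\]
where $O(1)$ is bounded independently of $B$ and $m$.
\item[(b)] There is $\beta>0$ such that $\PB\le\epsilon^{-\beta}$ for small $\epsilon$ if and only if $\mu(L)=O(\sqrt L/\log L)$.
\item[(c)] Let $B=\{0\}\cup\{e^{-j^p}:j\ge1\}$. If $0<p<1$, then $\log\PB\sim\gamma^{-1}L\log L$. If $p=1$, then $\log\PB$ is of order $L\log L$. If $p>1$, then
\[
\log\PB\sim\frac{2\,(p+1)^{-\frac p{p+1}}}{\sqrt\kappa}\Big(\int_0^1(1-s^2)^{\frac1{p+1}}\dd s\Big)L^{\frac12+\frac1{p+1}}\log L .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
In case (a), $\mu(s)=m$ for large $s$, so $N(L)\sim m\sqrt{L/\kappa}$. We then apply Theorem \ref{thm2}(ii).

Assertion (b) follows from (a) when $B$ is finite. When $B$ is infinite, it follows from Theorem \ref{thm2}(iii), because $m\log m=O(\sqrt L)$ is equivalent to $m=O(\sqrt L/\log L)$.

For (c), let $b_j=e^{-j^p}$ and $E_m=\sum_{j\le m}j^p$. Choosing the zeros $b_1,\dots,b_m$ gives $t_m\le e^{-E_m}$. Conversely, a monic polynomial of degree $m$ has divided difference $1$ at $b_1,\dots,b_{m+1}$. For $i<j\le m+1$, we have $b_i-b_j\ge c_pb_i/m$ with $c_p>0$. By \eqref{HG}, it follows that $1\le(m+1)(m/c_p)^me^{E_m}t_m$. Hence $\log(1/t_m)\sim m^{p+1}/(p+1)$, and so $\mu(s)\sim((p+1)s)^{1/(p+1)}$. The three cases now follow from Theorem \ref{thm2}, after evaluating $N(L)$ as a Riemann sum.
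\end{proof}

For $m=1$, part (a) gives $\PB\le e^{C\sqrt L}$ from any set $\omega$ of positive measure. This is the rate of \cite{PWX}, and it covers the interior control regions left open in \cite{EO}.

\section{Conclusion}\label{sec5}

For the weakly degenerate system \eqref{sys}, one impulse achieves approximate null controllability without any knowledge of the nonnegative Robin coefficient. The logarithm of the cost is $O(\sqrt L)$ for finitely many possible coefficients, and it is asymptotic to $\gamma^{-1}L\log L$ for an interval. Between these cases, its order is determined by the Chebyshev numbers of $B$.

The assumption that $b$ is constant in time cannot be dropped. If $b$ could take either of two values before $\tau$ and a common value afterwards, the difference of the two final states would not depend on $f$, and it would be nonzero for some $y_0$.

When $\mu(L)$ is comparable to $\sqrt L$, as for a geometric sequence, we have found the order of $\log\PB$ but not its leading constant. The dependence of the remainder in \eqref{main} on $\alpha$ and $\omega$ also remains open.

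\begin{thebibliography}{99}

\bibitem{AE} J. Apraiz and L. Escauriaza, \emph{Null-control and measurable sets}, ESAIM Control Optim. Calc. Var. 19 (2013), 239--254.

\bibitem{BBM} A. Benabdallah, F. Boyer and M. Morancey, \emph{A block moment method to handle spectral condensation phenomenon in parabolic control problems}, Ann. H. Lebesgue 3 (2020), 717--793.

\bibitem{deBoor} C. de Boor, \emph{Divided differences}, Surv. Approx. Theory 1 (2005), 46--69.

\bibitem{BP} R. Buffe and K. D. Phung, \emph{A spectral inequality for degenerate operators and applications}, C. R. Math. Acad. Sci. Paris 356 (2018), 1131--1155.

\bibitem{BPS} R. Buffe, K. D. Phung and A. Slimani, \emph{An optimal spectral inequality for degenerate operators}, SIAM J. Control Optim. 62 (2024), 2506--2528.

\bibitem{BM} N. Burq and I. Moyano, \emph{Simultaneous control for the heat equation with Dirichlet and Neumann boundary conditions}, arXiv:2302.06161.

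\bibitem{DL} B. Danhane and J. Loh\'eac, \emph{Ensemble controllability of parabolic type equations}, Systems Control Lett. 183 (2024).

\bibitem{DS} G. Dirr and M. Sch\"onlein, \emph{Uniform and $L^q$-ensemble reachability of parameter-dependent linear systems}, arXiv:1810.09117.

\bibitem{EO} H. El Baggari and I. Ouelddris, \emph{Logarithmic convexity and impulse approximate controllability for degenerate parabolic equations with Robin boundary conditions}, arXiv:2505.03663.

\bibitem{LZ} Q. L\"u and E. Zuazua, \emph{Averaged controllability for random evolution partial differential equations}, arXiv:1501.05102.

\bibitem{Phung} K. D. Phung, \emph{Carleman commutator approach in logarithmic convexity for parabolic equations}, Math. Control Relat. Fields 8 (2018), 899--933.

\bibitem{PWX} K. D. Phung, G. Wang and Y. Xu, \emph{Impulse output rapid stabilization for heat equations}, J. Differential Equations 263 (2017), 5012--5041.

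\bibitem{QW} S. Qin and G. Wang, \emph{Controllability of impulse controlled systems of heat equations coupled by constant matrices}, J. Differential Equations 263 (2017), 6456--6493.

\bibitem{Ransford} T. Ransford, \emph{Potential Theory in the Complex Plane}, Cambridge University Press, 1995.

\bibitem{SH} M. Sch\"onlein and U. Helmke, \emph{Controllability of ensembles of linear dynamical systems}, arXiv:1504.06167.

\bibitem{Szego} G. Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., American Mathematical Society, 1975.

\bibitem{Watson} G. N. Watson, \emph{A Treatise on the Theory of Bessel Functions}, 2nd ed., Cambridge University Press, 1944.

\bibitem{Zettl} A. Zettl, \emph{Sturm--Liouville Theory}, American Mathematical Society, 2005.

\bibitem{ZEO} W. Zouhair, G. El Guermai and I. Ouelddris, \emph{Finite-time stabilization via impulse control of degenerate singular parabolic equations}, arXiv:2604.01311.

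\end{thebibliography}

\end{document}
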